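# The Exact One-Step Stability Boundary for State-Dependent Guidance in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. [2026] give a bound on the classifier-free guidance scale below which an Euler guidance step is non-expansive for a collinear Gaussian mixture. They leave open the design of controllers that adapt the scale to the current state. We determine how much such a controller can gain under the same one-step criterion. We use exact scores of a $K$-component mixture with shared covariance, guide toward one component, and let the scale $\omega\ge1$ be any function of the state.

For collinear means, feedback removes the boundary. For every other configuration it does not. The displacements of a non-expansive step lie in a dilate of the convex hull of the means, and we compute the largest possible dilation exactly from the faces of the hull that avoid the target. It exceeds the bound of Qiu et al., evaluated at the diameter of the union of those faces, by a factor of at most $(K-2)^2$, and this factor is sharp.

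For $K\ge3$ affinely independent means and isotropic covariance, there is a pointwise largest non-expansive controller, $\omega-1=\omega_{\rm upper}(t)/(1-p_t(y\mid x))$. Here $\omega_{\rm upper}$ is their bound, constant included, at the diameter of the competing means. If the competitors are also equidistant from the target, a locally Lipschitz controller that exceeds this one on typical class-conditional samples must expand in expectation. The rate we prove is sharp in the separation.

## 1 Introduction

Classifier-free guidance (CFG) [Ho and Salimans, 2022] replaces the conditional score of a diffusion model by

$$\nabla\log p_t(x\mid y)+(\omega-1)\,\nabla\log p_t(y\mid x).$$

For large $\omega$, a discrete step along the second term overshoots. Qiu et al. [2026] quantify this for Gaussian mixtures with a shared covariance and collinear means. Their Theorem 4.6 shows that the Euler guidance step is non-expansive when $0\le\omega-1\le\omega_{\rm upper}(t)$, for an explicit function $\omega_{\rm upper}$.

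This bound looks wasteful. It is set by the largest curvature of $\log p_t(y\mid x)$, which occurs near decision boundaries. When the classes are well separated, most samples lie where the curvature is exponentially smaller. One would like to raise the scale there and lower it near the boundaries. Qiu et al. close their paper by posing the construction of such controllers as an open problem. We ask what the best one could achieve:

*If the guidance scale may depend on the state in any way, how much guidance can a non-expansive step deliver?*

A state-dependent scale contributes its own derivative to the Jacobian of the step, so it cannot be tuned point by point. On a line, this constraint is mild. Once the means span a plane, it is rigid: far from the target class, the scale must approach one and the same constant in all directions. The sharpest decision boundary between competitors at infinity then limits the displacement everywhere.

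### 1.1 Our Contribution

All results concern one Euler guidance step in the Euclidean norm, with exact scores, a finite shared-covariance mixture, a one-component target class, and $\omega\ge1$.

**An exact boundary for all controllers.** We measure a controller by its *reach*, the smallest constant scale whose displacements cover its own. For every non-collinear mixture we find the maximum reach of a non-expansive controller and construct one that attains it (Theorem 4.2). The upper bound needs no regularity of the controller. Collinear mixtures are the only ones with unlimited reach (Proposition 4.3).

**The room left by the existing bound.** Relative to the bound of Qiu et al. at the diameter of the faces avoiding the target, feedback gains a factor between $1$ and $(K-2)^2$. Both ends are sharp (Corollary 4.4). For non-collinear isotropic mixtures, no controller improves their time scaling of the reach.

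**The largest stable controller.** If $K\ge3$ and the target mean lies outside the affine hull of the others, one explicit non-expansive controller dominates all others at every point (Theorem 4.5). On non-collinear mixtures, norm clipping and normalization are expansive however small the base scale (Corollary 4.6).

**An average-case bound.** For isotropic mixtures with affinely independent means and competitors equidistant from the target, the same threshold governs expected expansion under the class-conditional law (Theorem 5.1).

## 2 Related Work

Wu et al. [2024] and Chidambaram et al. [2024] analyze strong guidance on mixture models. Zhang [2026] studies the stability of guided DDIM near the end of sampling and repairs it by changing one coefficient of the step. These works use scales that do not depend on the state.

Several methods use state-dependent scales. Sadat et al. [2025] limit the norm of the guidance vector, Malarz et al. [2025] normalize it, and Peng and Ma [2026] cap the scale for each sample. Koulischer et al. [2025a,b] derive scales that depend on the class posterior by subtracting one distribution from a mixture. The controller in Theorem 4.5 uses the same algebra. What is new is that it is maximal among all non-expansive controllers.

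In optimization, Bauschke et al. [2014] study when Polyak's step is non-expansive and give an exact test on the line. Boudou et al. [2026] show that non-affine rules for aggregating gradients cannot preserve monotonicity for all monotone inputs. That is a worst-case statement over problems. Here the problem is fixed and known to the controller, non-constant stable rules exist, and we find their exact limit.

Our proofs use two classical ideas. One is that a monotone map approaches support points of its range at infinity (see Rockafellar [1970]). The other is that limits of a finite exponential family live on faces of its convex support [Barndorff-Nielsen, 1978]. We prove the versions we need.

The most relevant work is Qiu et al. [2026]. Their general bound is a sufficient condition for scales $\omega(t)$ and collinear means. We give necessary and attainable bounds for scales $\omega(x,t)$ and all non-collinear means.

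## 3 Preliminaries

**Diffusion and data.** The forward process has diffusion coefficient $g(t)$ and transition law $\mathcal N(\gamma(t)X_0,\sigma^2(t)I)$.

**Assumption 3.1.** The data law is $\sum_{i=0}^{K-1}\pi_i\,\mathcal N(\mu_i,\Sigma)$ on $\mathbb R^d$, with $K\ge2$, positive weights, distinct means and $\Sigma\succ0$. The target class $y$ is component $0$. The other components are the *competitors*.

Fix $t$, put $\Sigma_t=\gamma^2\Sigma+\sigma^2I$, and measure $x$ from $\gamma\mu_0$. The class posteriors are

$$p_i(x)=\frac{a_ie^{\langle m_i,x\rangle}}{\sum_ja_je^{\langle m_j,x\rangle}},\qquad m_i=\gamma\,\Sigma_t^{-1}(\mu_i-\mu_0),$$

with constants $a_i>0$. In particular $m_0=0$. We call the $m_i$ means as well. Define

$$\Psi=-\log p_0,\qquad G=\nabla\Psi=\sum_ip_im_i,\qquad H=\nabla^2\Psi=\operatorname{Cov}_p(m).$$

**The guidance step.** As in Qiu et al., we remove the conditional drift and take an Euler step of length $\delta_t$ in the guidance term:

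$$\Phi(x)=x-F(x),\qquad F(x)=\eta(x)G(x),\qquad \eta(x)=\tfrac12g^2(t)\,\delta_t\,\big(\omega(x,t)-1\big).\tag{1}$$

Qiu et al. write this step in whitened coordinates. If $\Sigma$ acts as a scalar on the span of the mean differences, as in their model, the whitened step again has the form (1). For general $\Sigma$ we use the Euclidean norm of $x$.

**Definition 3.2.** A *controller* is any function $\eta:\mathbb R^d\to[0,\infty)$. It is *stable* if $|\Phi(x)-\Phi(x')|\le|x-x'|$ for all $x,x'$. With $Q=\operatorname{conv}\{m_0,\dots,m_{K-1}\}$, its *reach* is

$$\rho(\eta)=\inf\{c\ge0:\ F(\mathbb R^d)\subset cQ\}\in[0,\infty].$$

The field $G$ takes values in $Q$ and approaches each vertex, so a constant controller has reach $\eta$. Reach is a better measure than $\sup\eta$, because a large scale has little effect where $G$ is nearly zero.

**Constant scales.** A constant $\eta$ is stable exactly when $\eta\le2/L$, where $L=\sup_x\|H(x)\|$. A variable confined to an interval of length $\Delta$ has variance at most $\Delta^2/4$. Hence $\eta\le8/\Delta^2$ suffices, with $\Delta=\operatorname{diam}Q$. For $\Sigma=\lambda I$ and means $\mu_i$ of diameter $\ell$, this reads

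$$\omega-1\le\omega_{\rm upper}(t;\ell):=\frac{16\,(\gamma^2\lambda+\sigma^2)^2}{g^2\gamma^2\delta_t\,\ell^2},\tag{2}$$

which is the bound in Appendix A.3 of Qiu et al.

## 4 Stability Analysis of State-Dependent Guidance

### 4.1 From the Guidance Field to the Faces of the Hull

For a nonempty face $E$ of $Q$, define $p^E$, $G_E$ and $H_E$ as above, keeping only the means that lie in $E$. Put $L_E=\sup_x\|H_E(x)\|$.

Call $E$ *outer* if $0\notin E$. An outer face has an exposing vector $u$ with $\langle m,u\rangle=1$ on $E$ and $\langle m,u\rangle<1$ on $Q\setminus E$. We always normalize exposing vectors of outer faces in this way. The key quantity is

$$L_\partial=\max\{L_E:\ E\text{ outer}\}.$$

The mixture is *non-collinear* if $\dim Q\ge2$. In that case there is an outer edge, so $L_\partial>0$.

**Lemma 4.1.** *(Proof in App. A.1)*

*(a) If $u$ exposes a face $E$, then $p(x+Tu)\to p^E(x)$ as $T\to\infty$, for every $x$.*

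*(b) $\limsup_{\Psi(x)\to\infty}\|H(x)\|\le L_\partial$.*

### 4.2 The Boundary for Arbitrary Controllers

**Theorem 4.2.** *(Proof in App. A.2 and A.3) Under Assumption 3.1, let the mixture be non-collinear.*

*(a) Every stable controller has finite reach. For every outer face with exposing vector $u$, and every $x$,*
$$\lim_{T\to\infty}\eta(x+Tu)=\rho(\eta).$$

*(b) Every stable controller satisfies $\rho(\eta)\le2/L_\partial$.*

*(c) Some stable controller has $\rho(\eta)=2/L_\partial$. It can be taken to be a continuously differentiable function of the confidence $p_0(x)$.*

*Proof Sketch.* Stability makes $F$ monotone. Comparing $x+Tu$ with a fixed point shows that $\eta(x+Tu)$ tends to $\sup_z\langle F(z),u\rangle$, which does not depend on $x$. So a constant-scale step for the face $E$ appears at infinity, and it must be stable too. Outer facets that share a vertex have the same limit, and the outer facets are connected because $\dim Q\ge2$. For (c), we let $\eta$ grow with $\Psi$ at the rate that the remaining curvature permits.

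Thus feedback replaces $L$ by $L_\partial$. It can discount curvature in the interior of the hull and on faces through the target, but none on the outer faces. The collinear model is a true exception.

**Proposition 4.3.** *(Proof in App. A.3) Every collinear mixture has a stable controller of infinite reach.*

To compare Theorem 4.2 with (2), let $\Delta_\partial$ be the diameter of the set of nonzero vertices of $Q$. This is also the diameter of the union of the outer faces. It equals $\Delta$ whenever the target is not a vertex.

**Corollary 4.4.** *(Proof in App. A.4) For a non-collinear mixture,*

$$\frac{8}{\Delta_\partial^2}\ \le\ \max_{\eta\text{ stable}}\rho(\eta)\ \le\ (K-2)^2\,\frac{8}{\Delta_\partial^2}.\tag{3}$$

*(a) The left inequality is an equality if the means are affinely independent. It is also an equality if the $\mu_i$ have equal norms and all pairwise cosines lie in $(-\frac13,\frac13)$.*

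*(b) For each $K\ge4$, there are planar mixtures in which the ratios of the maximum reach to $8/\Delta_\partial^2$ and to the best constant scale $2/L$ are both arbitrarily close to $(K-2)^2$.*

The second case of (a) allows exponentially many classes in the dimension.

For $\Sigma=\lambda I$, the polytope $Q$ changes with $t$ only by a dilation. In units of $\omega-1$, the maximum reach therefore lies between $\omega_{\rm upper}(t;\ell_\partial)$ and $(K-2)^2\,\omega_{\rm upper}(t;\ell_\partial)$ at every $t$. Here $\ell_\partial$ is the corresponding diameter for the means $\mu_i$. The exponential and polynomial laws in Corollary 4.7 of Qiu et al. are thus optimal for such mixtures, even with feedback.

### 4.3 The Pointwise Largest Stable Controller

For means in general position and $K\le d+1$, the bound is attained at all points at once.

**Theorem 4.5.** *(Proof in App. A.5) Under Assumption 3.1, let $K\ge3$ and suppose that $\mu_0$ is not in the affine hull of the other means. Then*

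$$\eta^*(x)=\frac{2}{L_\partial\,(1-p_0(x))}$$

*is stable, and every stable controller satisfies $\eta(x)\le\eta^*(x)$ for all $x$. If the means are affinely independent and $\Sigma=\lambda I$, this controller is*

$$\omega^*(x,t)-1=\frac{\omega_{\rm upper}(t;\ell_\partial)}{1-p_t(y\mid x)},\qquad \ell_\partial=\max_{i,j\ge1}|\mu_i-\mu_j|.$$

The controller $\eta^*$ is constant-scale guidance along the log-odds $\log\frac{p_0}{1-p_0}$. Equivalently, it is CFG with the unconditional model replaced by the mixture of the competitors.

The factor $1/(1-p_0)$ can be very large, but it only cancels the decay of $G$ on confidently classified samples. No further dependence on the state, such as the distance to a decision boundary between competitors, allows a larger scale at any point.

### 4.4 From the Boundary to Simple Feedback Rules

A controller that lies below a stable one need not be stable. Theorem 4.2(a) rules out several natural choices.

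**Corollary 4.6.** *(Proof in App. A.5) Let the mixture be non-collinear and put $\bar m=\max_i|m_i|$. For all $\eta_0,\beta>0$, none of the following is stable:*

- *clipping, $\eta=\eta_0\min\{1,\tau/|G|\}$ with $0<\tau<\bar m$;*
- *normalization, $\eta=\eta_0/|G|$, defined arbitrarily where $G=0$;*
- *curvature tracking, $\eta=\min\{M,\beta/\|H\|\}$ with $2/L_\partial<M\le\infty$.*

A threshold $\tau\ge\bar m$ never clips. So clipping destroys non-expansiveness whenever it acts at all.

## 5 The Boundary on Typical Samples

The proof of Theorem 4.2 uses points at infinity, which a sampler does not visit. We now show, for a symmetric family, that the same threshold appears on typical samples and when some expansion is tolerated.

Let $\Sigma$ be isotropic, and rescale $x$ so that $\Sigma_t=I$. Let $k=K-1\ge2$ and $m_i=b\nu_i$ for $1\le i\le k$. The $\nu_i$ are fixed, linearly independent vectors of equal norm, with

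$$\max_{i,j}|\nu_i-\nu_j|=|\nu_1-\nu_2|=2.$$

The parameter $b\ge1$ is the separation. Let $P$ be the orthogonal projection onto the span of the $\nu_i$. For a locally Lipschitz controller, define its *gain* and, almost everywhere, its *expansion*:

$$r(x)=\frac{\eta(x)}{\eta^*(x)},\qquad \xi(x)=\big(\|D\Phi(x)\|-1\big)_+.$$

**Theorem 5.1.** *(Proof in App. A.6) In this setting, let $Z\sim\mathcal N(0,I_d)$, the class-conditional law at time $t$. For all $\varepsilon,R>0$ there is a constant $C$ such that every locally Lipschitz controller satisfies*

$$\mathbb E\Big[\big(r(Z)-1-\varepsilon\big)_+\mathbf 1_{\{|PZ|\le R\}}\Big]\le C\,b\;\mathbb E\,\xi(Z).$$

*The constant depends only on $\varepsilon$, $R$, the weights $\pi_i$ and the Gram matrix of the $\nu_i$. It does not depend on $b$ or $d$. Conversely, a constant gain $r\ge1$ has $\mathbb E\,\xi(Z)\le k^2(r-1)/b$.*

Suppose a controller has gain at least $r\ge1+2\varepsilon$ on a fixed fraction of the samples. Then its expected expansion is at least of order $(r-1)/b$. Multiplying $\eta^*$ by $r$ achieves that order, so finer use of the state saves at most a factor independent of $b$.

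## 6 Conclusion

For one-step non-expansiveness in shared-covariance mixtures, the value of feedback is determined exactly by the convex hull of the means. It is unlimited in the collinear model of Qiu et al. and finite in every other. For affinely independent means with isotropic covariance, their bound at the competitors' diameter cannot be improved beyond the factor $1/(1-p_t(y\mid x))$.

**Limitations and Future Work.** We treat scalar controllers, exact scores and a one-component target. Methods that change the direction of the step, such as implicit steps, are not covered. A later step may undo the expansion of an earlier one, and we prove nothing about compositions or about sample quality. Theorem 5.1 uses the class-conditional law rather than the law of the guided sampler, and we have not optimized the dependence of its constant on $K$.

## Appendix

## A Proofs and Detailed Derivations

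### A.1 Limits Along Faces (Lemma 4.1)

**(a)** Translation by $Tu$ multiplies the $i$-th unnormalized weight by $e^{T\langle m_i,u\rangle}$. The exponent is maximal exactly for the means in $E$.

**(b)** Let $\Psi(x_n)\to\infty$, that is, $p_0(x_n)\to0$. Pass to a subsequence on which $p(x_n)\to p$, and let $I$ be the support of $p$. Then $0\notin I$. Write $x_n=y_n+u_n$, where $y_n\in W=\operatorname{span}\{m_i-m_j:i,j\in I\}$ and $u_n\perp W$.

For $i,j\in I$, the quantity
$$\langle m_i-m_j,y_n\rangle=\log\frac{p_i(x_n)}{p_j(x_n)}-\log\frac{a_i}{a_j}$$
converges. Hence $y_n$ converges to some $\bar y$.

For $i\in I$ and $j\notin I$, we have $\langle m_i-m_j,x_n\rangle\to\infty$, and therefore $\langle m_i-m_j,u_n\rangle\to\infty$. So for large $n$, the functional $\langle\cdot,u_n\rangle$ is maximal on exactly the means indexed by $I$. These are the means of an outer face $E$, and $p=p^E(\bar y)$. Thus $\|H(x_n)\|\to\|H_E(\bar y)\|\le L_\partial$. ∎

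### A.2 Rigidity of Stable Controllers (Theorem 4.2(a),(b))

**The outer facets are connected.** Let $V$ be the linear span of $Q$. Inside $V$, the polytope is cut out by two kinds of inequalities. Each outer facet $E$ gives $\langle m,u_E\rangle\le1$. The facets through $0$ give homogeneous inequalities, which define a convex cone $\mathcal C\supset Q$. If there are no such facets, then $\mathcal C=V$.

Put $N(m)=\max_E\langle m,u_E\rangle$, with the maximum over outer facets. Since $Q$ is bounded, $N>0$ on $\mathcal C\setminus\{0\}$, and

$$cQ=\{m\in\mathcal C:\ N(m)\le c\}\qquad(c\ge0).\tag{4}$$

A nonzero vertex $v$ has $N(v)=1$, since otherwise it would lie strictly between $0$ and another point of $Q$. So it belongs to an outer facet.

The union of the outer facets is the image of $\mathcal C\setminus\{0\}$ under $m\mapsto m/N(m)$. It is connected, because $\mathcal C$ is convex of dimension at least two. Facets that intersect share a vertex. Hence any two outer facets are joined by a chain of outer facets in which consecutive ones share a vertex.

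Now let $\eta$ be stable. Then $F=\mathrm{Id}-\Phi$ is 2-Lipschitz. It is also monotone:

$$\langle F(x)-F(x'),x-x'\rangle=|x-x'|^2-\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge0.$$

Let $\mathcal R$ be the closure of $F(\mathbb R^d)$, and put $s(u)=\sup_{f\in\mathcal R}\langle f,u\rangle$. Since $\eta\ge0$ and $G$ takes values in $Q$, we have $\mathcal R\subset\mathcal C$.

**Step 1: if $u$ exposes an outer face $E$, then $\eta(x+Tu)\to s(u)\in[0,\infty]$ for every $x$.**

Write $x_T=x+Tu$. By Lemma 4.1(a), $G(x_T)\to G_E(x)$, and $\langle G_E(x),u\rangle=1$. For any fixed $z$, monotonicity gives

$$\eta(x_T)\,\langle G(x_T),x_T-z\rangle\ \ge\ \langle F(z),x_T-z\rangle.$$

Divide by $T$. The inner product on the left tends to $1$, and the right side tends to $\langle F(z),u\rangle$. Taking the supremum over $z$ gives $\liminf\eta(x_T)\ge s(u)$.

Conversely, $\eta(x_T)\langle G(x_T),u\rangle=\langle F(x_T),u\rangle\le s(u)$. Hence $\limsup\eta(x_T)\le s(u)$.

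**Step 2: $s(u_E)<\infty$ for every outer facet $E$.**

Since $\dim E\ge1$, the map $G_E$ is not constant. Choose $x,x'$ with $G_E(x)\ne G_E(x')$. These two vectors lie on the hyperplane $\langle\cdot,u_E\rangle=1$, so they are linearly independent. Choose $v$ with
$$\langle G_E(x),v\rangle>0>\langle G_E(x'),v\rangle.$$
If $s(u_E)=\infty$, Step 1 gives $\langle F(x+Tu_E)-F(x'+Tu_E),v\rangle\to\infty$. This contradicts the Lipschitz bound.

**Step 3: all outer facets have the same value $c$ of $s(u_E)$.**

By Steps 1 and 2, $s(u_E)G_E(x)\in\mathcal R$ for every $x$. Let $x$ tend to infinity in a direction exposing a vertex $v$ of $E$. This gives $s(u_E)v\in\mathcal R$. If $E'$ is another outer facet containing $v$, then
$$s(u_{E'})\ge\langle s(u_E)v,u_{E'}\rangle=s(u_E).$$
By symmetry the two values are equal. Connectedness extends this to all outer facets.

By (4), $\mathcal R\subset cQ$. We also showed that $cv\in\mathcal R$ for every nonzero vertex $v$. Hence $\rho(\eta)=c<\infty$.

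If $u$ exposes any outer face, these two facts give $s(u)\le c$ and $s(u)\ge c$ respectively. With Step 1, this proves (a).

**Step 4: $c\le2/L_\partial$.**

Let $u$ expose an outer face $E$. Apply stability to $x+Tu$ and $x'+Tu$, and let $T\to\infty$:

$$\big|x-x'-c\,(G_E(x)-G_E(x'))\big|\le|x-x'|.$$

So $\|I-cH_E(x)\|\le1$ for all $x$, which gives $cL_E\le2$. This proves (b). ∎

### A.3 Controllers Attaining the Boundary

**Theorem 4.2(c).** For $s\in\mathbb R$, put

$$M_0(s)=\max\Big\{L_\partial,\ \sup_{\Psi(x)\ge s}\|H(x)\|\Big\},\qquad M(s)=\int_{s-1}^sM_0(v)\,dv.$$

The function $M$ is continuous, non-increasing and at least $L_\partial$. It satisfies $\|H(x)\|\le M(\Psi(x))$, and it tends to $L_\partial$ by Lemma 4.1(b).

With $\bar m=\max_i|m_i|$, let $\phi$ solve

$$\bar m^2\phi'(s)=2-M(s)\phi(s),\qquad\phi(0)=0.$$

Since $M$ is non-increasing, for $s\ge0$ we have

$$0\le\phi(s)=\frac2{\bar m^2}\int_0^s\exp\Big(-\frac1{\bar m^2}\int_v^sM\Big)\,dv\le\frac2{M(s)}.$$

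Thus $\phi'\ge0$ and $\phi$ is bounded. The differential equation forces its limit to be $2/L_\partial$.

Take $\eta=\phi(\Psi)$, which is defined because $\Psi>0$. Then $DF=\phi H+\phi'GG^\top$ is symmetric. Since $|G|\le\bar m$,

$$0\preceq DF\preceq(\phi M+\phi'\bar m^2)I=2I.$$

So $\|D\Phi\|\le1$ everywhere, and $\eta$ is stable. Along an exposing vector of an outer face, $\Psi\to\infty$. Part (a) therefore gives $\rho(\eta)=2/L_\partial$. ∎

**Proposition 4.3.** Let all means lie on the line spanned by a unit vector $\hat m$. Then $G(x)=G_1(v)\hat m$ with $v=\langle x,\hat m\rangle$, and $G_1'>0$.

If $G_1$ has a zero $v_c$, take $\eta=(v-v_c)/G_1(v)$, extended by continuity at $v_c$. Then $\Phi$ is the orthogonal projection onto $\{v=v_c\}$.

Otherwise, orient $\hat m$ so that $G_1>0$, and take $\eta=v_+/G_1(v)$. Then $\Phi$ is the projection onto $\{v\le0\}$.

In both cases $\Phi$ is non-expansive and $F$ is unbounded. ∎

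### A.4 The Size of the Gain (Corollary 4.4)

By Theorem 4.2, the middle term of (3) is $2/L_\partial$. Every outer face has diameter at most $\Delta_\partial$, so $L_\partial\le\Delta_\partial^2/4$. This is the left inequality.

For the right inequality, suppose that two consecutive means on an outer edge $E$ are at distance $\ell$. By the intermediate value theorem, there is an $x$ at which $p^E(x)$ puts mass $\frac12$ on each side of this gap. For independent $X,X'$ with that law,

$$L_E\ge\tfrac12\,\mathbb E|X-X'|^2\ge\ell^2/4.\tag{5}$$

Form a graph on the means that lie on outer edges, joining consecutive means along each edge. It has at most $K-1$ nodes and contains all nonzero vertices of $Q$. It is connected, because the graph of each facet is connected and the outer facets are chained as in App. A.2.

A path of at most $K-2$ arcs therefore joins two vertices at distance $\Delta_\partial$. One of its arcs has length at least $\Delta_\partial/(K-2)$. Now (5) gives the right inequality.

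**(a)** Suppose every two means span an edge that contains no other mean. Then two competitors at distance $\Delta_\partial$ span an outer edge, and (5) gives $L_\partial\ge\Delta_\partial^2/4$.

Affinely independent means have this property. So do means of common norm $R$ with cosines in $(-\frac13,\frac13)$. Indeed, the functional $\langle\cdot,\mu_i+\mu_j\rangle$ takes equal values above $2R^2/3$ at $\mu_i$ and $\mu_j$, and values below $2R^2/3$ at every other mean. The property passes to the $m_i$, which are an invertible affine image of the $\mu_i$.

**(b)** Take $\Sigma$ isotropic. Place the $K-1$ competitors at equal spacing along a circular arc of small angle, including its endpoints. Place the target at the midpoint of the chord.

The outer edges are the $K-2$ short edges, of common length $\ell$, so $L_\partial=\ell^2/4$. The chord has length $\Delta_\partial=\Delta$, and $\Delta/\ell\to K-2$ as the angle tends to zero. This proves the first claim.

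For the second, Lemma 4.1(a) gives $L\ge L_{\rm chord}$. With the means fixed, let $\pi_0\to0$. A posterior that balances the two endpoints of the chord then has variance tending to $\Delta^2/4$. Hence $L\to\Delta^2/4$, while $L_\partial$ is unchanged. ∎

### A.5 The Largest Controller and Simple Rules

**Theorem 4.5.** The hypotheses imply that the mixture is non-collinear. They also give a vector $u$ with $\langle m_i,u\rangle=1$ for all $i\ge1$. So $E=\operatorname{conv}\{m_i:i\ge1\}$ is an outer face, and $G=(1-p_0)G_E$.

Every outer face is a face of $E$. Lemma 4.1(a), whose proof applies equally to $E$, then gives $L_\partial=L_E$.

For a stable controller, $F(x)\in(2/L_\partial)Q$ by Theorem 4.2. Therefore

$$\eta(x)(1-p_0(x))=\langle F(x),u\rangle\le2/L_\partial.$$

For $\eta^*$ we have $F=(2/L_E)G_E$, so $0\preceq DF\preceq2I$ and $\eta^*$ is stable. The formula for $\omega^*$ follows from Corollary 4.4(a), (1) and (2). ∎

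**Corollary 4.6.** A mean of norm $\bar m$ is a nonzero vertex $v$ of $Q$, and it lies on an outer edge $E$. The map $G_E$ takes every value in the relative interior of $E$, where the norm is less than $\bar m$. So $|G_E|$ takes every value in some interval $(\bar m-\epsilon,\bar m)$.

Suppose $\eta=\psi(|G|)$ is stable, with $\psi$ continuous on $(0,\infty)$. Theorem 4.2(a) gives $\psi(|G_E(x)|)=\rho(\eta)$ for all $x$. Thus $\psi$ is constant on that interval. Clipping and normalization are both strictly decreasing near $\bar m$, so neither is stable.

For curvature tracking, let $u$ expose $v$. Then $H(Tu)\to0$, so $\eta(Tu)\to M>2/L_\partial$. This contradicts Theorem 4.2(a),(b). ∎

### A.6 The Average-Case Bound (Theorem 5.1)

Because the $\nu_i$ have equal norms, the posterior among the competitors is

$$q_i(x)\propto e^{b\,l_i(x)},\qquad l_i(x)=\langle\nu_i,x\rangle+b^{-1}\log\pi_i.$$

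Put $n=\sum_iq_i\nu_i$. By Theorem 4.5 and Corollary 4.4(a), $\eta^*=2/(b^2(1-p_0))$. Hence

$$F=\frac2b\,r\,n,\qquad Dn=b\operatorname{Cov}_q(\nu).$$

At each point of differentiability, $\|I-DF\|\le1+\xi$ gives

$$-\xi|h|^2\le\langle DF\,h,h\rangle\le(2+\xi)|h|^2\qquad\text{for all }h.\tag{6}$$

Let $\alpha=(1+\varepsilon)^{1/3}$. Let $u$ be the vector in the span of the $\nu_i$ with $\langle\nu_i,u\rangle=1$ for all $i$. Then $\langle n,u\rangle=1$, so $n\ne0$. Below, $C$ denotes constants with the dependence stated in the theorem.

**Step 1: a bound near the decision boundary between competitors 1 and 2.** For a unit vector $h\perp n$, the derivative of $r$ drops out:

$$\langle DF\,h,h\rangle=2r\operatorname{Var}_q\langle\nu,h\rangle.$$

Take $h$ to be the normalized projection of $(\nu_1-\nu_2)/2$ onto $n^\perp$. At $q=(\frac12,\frac12,0,\dots,0)$, equality of norms gives $h=(\nu_1-\nu_2)/2$, and the variance is $1$.

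The variance is continuous in $q$ near this point. So there is $\kappa\in(0,1)$, independent of $b$, such that the variance is at least $1/\alpha$ whenever

$$|\log(q_1/q_2)|\le\kappa\quad\text{and}\quad q_j/q_2\le\kappa\ \text{ for all }j\ge3.\tag{7}$$

At almost every such point, (6) gives

$$r\le\alpha(1+\xi/2).\tag{8}$$

**Step 2: transport along lines.** Let $h'$ satisfy $\max_i|\langle\nu_i,h'\rangle|=M>0$. Put

$$h=h'+\Lambda u,\qquad\Lambda=M\,\frac{\alpha+1}{\alpha-1}.$$

Then $\langle n,h\rangle\in[\Lambda-M,\Lambda+M]$ everywhere, and the ratio of these two endpoints is $\alpha$.

By Rademacher's and Fubini's theorems, for almost every $x$ the map $F$ is differentiable at almost every point of the line $x+\mathbb Rh$. Integrate the left inequality in (6) along this line and use $r\ge0$. For all $S\ge0$,

$$r(x)\le\alpha\,r(x+Sh)+\frac{b|h|^2}{2(\Lambda-M)}\int_0^S\xi(x+sh)\,ds.\tag{9}$$

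Adding $\Lambda u$ does not change any difference $l_i-l_j$.

**Step 3: a path from each typical point to the region (7).** Let $B=\{x:|Px|\le R\}$. Since $b\ge1$, on $B$ we have

$$|l_i-l_j|\le W:=2R+\max_{i,j\ge1}|\log(\pi_i/\pi_j)|.$$

By linear independence, there are vectors $h_1',h_2'$ in the span of the $\nu_i$ with the following inner products:

| | $\nu_1$ | $\nu_2$ | $\nu_j,\ j\ge3$ |
|---|---|---|---|
| $h_1'$ | $W$ | $0$ | $-W-\log(1/\kappa)$ |
| $h_2'$ | $-1$ | $0$ | $0$ |

Form $h_1,h_2$ from them as in Step 2. For $x\in B$, the point $x_1=x+h_1$ satisfies

$$0\le l_1-l_2\le2W,\qquad l_j-l_2\le\log\kappa\quad(j\ge3).$$

Along $x_1+sh_2$, the difference $l_1-l_2$ decreases at unit speed, and the differences $l_j-l_2$ for $j\ge3$ are unchanged. So there is an interval $J\subset[0,2W+1]$ of length $\kappa/b$ on which $-\kappa/b\le l_1-l_2\le0$. Condition (7) holds there, since $\kappa^b\le\kappa$.

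Apply (9) at $x_1$ with direction $h_2$, average over $S\in J$, and use (8). This gives

$$r(x_1)\le\alpha^2+Cb\int_0^{2W+1}\xi(x_1+sh_2)\,ds.$$

Next apply (9) at $x$ with direction $h_1$ and $S=1$. Since $\alpha^3=1+\varepsilon$, for almost every $x\in B$,

$$(r(x)-1-\varepsilon)_+\le Cb\left[\int_0^1\xi(x+sh_1)\,ds+\int_0^{2W+1}\xi(x+h_1+sh_2)\,ds\right].\tag{10}$$

**Step 4: Gaussian averaging.** Each shift $v$ in (10) lies in the span of the $\nu_i$, has $|v|\le C$, and does not depend on $x$. For $x\in B$, the standard Gaussian density $\varphi$ therefore satisfies

$$\frac{\varphi(x)}{\varphi(x+v)}=\exp\big(\langle Px,v\rangle+|v|^2/2\big)\le C.$$

Hence $\int_B\xi(x+v)\varphi(x)\,dx\le C\,\mathbb E\,\xi(Z)$. Integrating (10) against $\varphi$ over $B$ proves the inequality.

**Step 5: the converse.** For a constant gain $r\ge1$, we have $DF=2r\operatorname{Cov}_q(\nu)$. Put $\zeta=\|\operatorname{Cov}_q(\nu)\|$. It is at most $1$, because the $\nu_i$ have diameter $2$. Thus

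$$\xi=(2r\zeta-2)_+\le2(r-1)\zeta,\qquad \zeta\le\operatorname{tr}\operatorname{Cov}_q(\nu)=\sum_{i<j}q_iq_j|\nu_i-\nu_j|^2.$$

With $Y=\log(q_i/q_j)$, we have $q_iq_j\le e^Y/(1+e^Y)^2$, and this function of $Y$ has integral $1$ over $\mathbb R$. The variable $Y(Z)$ is Gaussian with standard deviation $b|\nu_i-\nu_j|$. So

$$\mathbb E\,q_iq_j\le\frac1{\sqrt{2\pi}\,b\,|\nu_i-\nu_j|}.$$

Summing over pairs and using $|\nu_i-\nu_j|\le2$,

$$\mathbb E\,\xi(Z)\le\frac{2(r-1)\,k(k-1)}{\sqrt{2\pi}\,b}\le\frac{k^2(r-1)}{b}.\qquad∎$$
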